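# How Distributed Estimation Risk Can Depend on the Bit Budget: A Classification for Symmetric Scores and a Sharp Bound for Log-Concave Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a $d$-dimensional parameter under squared loss when each of $n$ sensors may describe its sample with $k$ bits. Han, Özgür and Weissman exhibited models whose risk improves linearly in $k$ and models whose risk improves exponentially, and asked what else can happen. For regular models whose score is invariant under an irreducible group of isometries, we determine all possible dependences of the local minimax risk on $k$, up to absolute constants and in every dimension. They are the solutions of one explicit family of inequalities. Each is realized by a finite model in which simultaneous protocols with public randomness match blackboard protocols at every sample size.

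We then show that log-concavity of the score, with no symmetry or independence assumption, leaves very little of this range. For $k\le d$, such a model gains at most a factor of order $k\min\{k,\log(ed/k)\}$ from $k$ bits, and this order is attained. The bound cannot be deduced from the tails of the score. It follows from a new geometric inequality for whole partitions, which is sharp up to a constant for every covariance matrix.

## 1 Introduction

When samples are held by separate devices, the accuracy of a statistical procedure depends on how many bits each device may send. It is then natural to ask what additional bits are worth. Formally, let
$$X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}P_\theta,\qquad \theta\in\Theta\subseteq\mathbb R^d,$$
and let sensor $i$ hold $X_i$. In a blackboard protocol ($\Pi_{\mathsf{BB}}$), the sensors write bits publicly, the bits already written determine who writes next, and each sensor writes at most $k$ bits. In a simultaneous protocol ($\Pi_{\mathsf{SMP}}$), each sensor sends $k$ bits without seeing the other messages. Both classes may use public and private randomness. The distributed minimax risk is
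$$R^\star(n,k,\Theta,\Pi)\triangleq\inf_{\Pi}\inf_{\widehat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\widehat\theta-\theta\|^2 .$$

Normalize the Fisher information to be of order one. Han, Özgür and Weissman [HOW18] proved, under regularity conditions, lower bounds of the form $d^2/(n\varphi(k))$. They obtained $\varphi(k)=2^k\wedge d$ in general and $\varphi(k)=k\wedge d$ for sub-Gaussian scores, and both are attained. In their Section 5.2 they relate the dependence on $k$ to the tail of the score, and propose looking for other dependences.

Our contributions are as follows.

1. For symmetric scores, we characterize the functions $\varphi$ that occur. In particular, linear growth from $k=1$ is the slowest possible, and growth such as $k^{3/2}$ or $2^{\sqrt k}$ is realized.
2. For log-concave scores, we prove that $\varphi(k)\lesssim k\min\{k,\log(ed/k)\}$ for $k\le d$, and that this cannot be improved. Thus the linear bound of [HOW18] extends to every log-concave natural exponential family, at a logarithmic cost that we determine.
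3. We show that the tail of the score does not determine $\varphi$. Two sub-exponential models can differ by a factor of order $\sqrt d/\log d$.

### 1.1 Related Work

Linear dependence on $k$ for Gaussian means goes back to [ZDJW13, GMN14]. Exponential dependence for discrete distributions was established in [HMOW18, HOW18, ACT20]. Barnes, Han and Özgür [BHO20] recast the geometric approach in terms of Fisher information, and we use their reduction. They showed that a score with bounded $\psi_p$ norm, $p\ge1$, satisfies $\varphi(k)\lesssim k^{2/p}$. For log-concave scores this gives $k^2$, which says nothing once $k\ge\sqrt d$. A general framework for interactive lower bounds is given in [ACST20]. These works bound the risk of given models. We know of no earlier characterization of the possible dependences on $k$.

Our second result uses Eldan's stochastic localization [Eld13], in the form of Lee and Vempala [LV17]. Eldan and Lehec [EL14] used this process to compare a log-concave vector with a Gaussian one, and we follow their martingale representation. We also rely on Letwin's dimension-free bound on third moments [Let26]; see also [CK26] and its role in the proof of the KLS conjecture [BKL26].

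Two weaker bounds can be extracted from this literature. Operator-norm control of the covariance process [KL22], combined with [Let26], gives $k\log d$. Guan's estimate [Gua24, KL25], which bounds the expected fraction of large eigenvalues at time $t$ by $Ce^{-t^{-\alpha}}$ for some $\alpha>0$, gives $k$ times an unspecified power of $\log(ed/k)$. Our Lemma 4 has the decay corresponding to $\alpha=1$ and keeps track of the whole initial spectrum. The use of exponential test functions and of a bootstrap in time is inspired by Guan's argument. A Gaussian comparison with a similar logarithm, in the opposite direction and for conditioned Gaussian measures, appears in [PP26].

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, $\mathbb N=\{1,2,\dots\}$ and $[N]=\{1,\dots,N\}$. Logarithms and the mutual information $I(\cdot\,;\cdot)$ are in the natural base. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\asymp_\eta$ allows dependence on $\eta$. A random vector is log-concave if it has a log-concave density on the affine hull of its support.

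### 1.3 Organization

Section 2 states the results. Section 3 reduces the estimation problem to a geometric one. Sections 4 and 5 prove the two main theorems, and Section 6 discusses sharpness and the role of tails. Auxiliary lemmas and the proofs of the main lemmas and propositions are in the appendices.

## 2 Main Results

### 2.1 Assumptions

**Assumption 1.** The model has densities $p_\theta$, and $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable as a map into $L^2$ on a neighborhood of $\Theta$. We write $S_\theta$ for the score and $I_\theta=\mathbb E_\theta[S_\theta S_\theta^\top]$ for the Fisher information.

For a centered, square-integrable random vector $S\in\mathbb R^d$, define its *profile*
$$J_S(k)\triangleq\sup_Y\mathbb E\big\|\mathbb E[S\mid Y]\big\|^2 .$$
The supremum is over random variables $Y$ that are jointly distributed with $S$ and take at most $2^k$ values. When $S=S_\theta(X)$ with $X\sim P_\theta$, we write $J_\theta(k)$. This is the largest trace of Fisher information that a $k$-bit message can carry.

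We call $S$ *symmetric* if its law is invariant under a compact group of orthogonal maps that acts irreducibly on $\mathbb R^d$. Signed permutations form such a group. The score is symmetric in the Gaussian location model, in the product Bernoulli model at $(1/2,\dots,1/2)$, in the multinomial model at the uniform distribution (in orthonormal coordinates on the simplex), and in logistic regression with standard Gaussian design at $\theta=0$.

For symmetric scores, the profile determines the local risk.

**Proposition 1.** *Let Assumption 1 hold, and let the score at $\theta_0$ be symmetric and not identically zero. Fix $h>0$ and put $\Theta_n=\theta_0+[-h/\sqrt n,h/\sqrt n]^d$. For $\Pi\in\{\Pi_{\mathsf{SMP}},\Pi_{\mathsf{BB}}\}$,*
$$\frac{d^2}{4J_{\theta_0}(k)+\pi^2d/h^2}\le\liminf_{n\to\infty}nR^\star(n,k,\Theta_n,\Pi)\le\limsup_{n\to\infty}nR^\star(n,k,\Theta_n,\Pi)\le\frac{d^2}{J_{\theta_0}(k)} .$$

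### 2.2 Main Theorems

For $a,k\in\mathbb N$, put
$$g_a(k)\triangleq\min\Big\{2^{k-a},\ \frac ka,\ \frac d{2^a}\vee1\Big\}.$$
A bounded function $\varphi:\mathbb N\to(0,\infty)$ is *$\eta$-admissible in dimension $d$* if
$$\varphi(k)\ge\eta\,g_a(k)\,\varphi(a)\qquad\text{for all }a,k\in\mathbb N. \tag{1}$$
Up to the constant $\eta$, this says three things. Adding bits does not hurt. Removing $j$ bits costs at most a factor $2^j$. Multiplying a budget of $a$ bits by $t$ gains at least a factor $t$, as long as $t\le d/2^a$. The first theorem shows that these are the only constraints.

**Theorem 1 (Classification).** *Let $d\ge1$.*

*(i) The profile of every nonzero symmetric random vector in $\mathbb R^d$ is $\frac14$-admissible.*

*(ii) Let $\varphi$ be $\eta$-admissible for some $\eta>0$. There are $r>0$ and a model on a finite sample space, with $\Theta=[-r,r]^d$, that satisfies Assumption 1 and has a symmetric score at $0$, such that $J_0(k)\asymp_\eta\varphi(k)$ and*
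$$R^\star(n,k,\Theta,\Pi_{\mathsf{BB}})\asymp R^\star(n,k,\Theta,\Pi_{\mathsf{SMP}})\asymp_\eta\frac{d^2}{n\varphi(k)}\wedge dr^2\qquad\text{for all }n,k\in\mathbb N.$$

One model serves for all $n$ and $k$. The radius $r$ depends on $\varphi$ and $d$ and may be very small.

The second theorem needs no symmetry. Put
$$\psi(k,d)\triangleq\bar k\cdot\min\Big\{\bar k,\ \log\frac{ed}{\bar k}\Big\},\qquad\bar k=k\wedge d .$$

**Theorem 2 (Lower bound with log-concave structure).** *Let Assumption 1 hold, with $\Theta$ a cube of side $2r$. Suppose that for every $\theta\in\Theta$ the score $S_\theta(X)$ is log-concave under $P_\theta$ and $\lambda_{\max}(I_\theta)\le I_0$. Then $J_\theta(k)\le CI_0\psi(k,d)$ on $\Theta$, and for all $n,k\in\mathbb N$,*
$$R^\star(n,k,\Theta,\Pi_{\mathsf{BB}})\ge\frac{d^2}{CnI_0\,\psi(k,d)+\pi^2d/r^2},$$
*where $C$ is an absolute constant.*

If $I_\theta$ is the identity matrix, then the signs of $k\wedge d$ coordinates of a log-concave score already give $J_\theta(k)\ge\sum_{j\le k\wedge d}(\mathbb E|S_{\theta,j}|)^2\gtrsim k\wedge d$. Its profile therefore lies between $k\wedge d$ and $\psi(k,d)$, up to constants.

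### 2.3 Applications

We begin with the range between the two bounds of [HOW18].

**Corollary 1 (Intermediate growth).** *Let $f(1)=1$, let $f(k)/k$ be nondecreasing, and let $f(k)/2^k$ be nonincreasing. For every $d$ there is a finite model on a cube $[-r,r]^d$ in which all eigenvalues of $I_\theta$ are of order one and, for both classes of protocols,*
$$R^\star\asymp\frac{d^2}{n\,(f(k)\wedge d)}\qquad\text{for all }k\in\mathbb N,\ n\ge d/r^2 .$$

*Proof.* We check (1) for $\varphi=f\wedge d$ with $\eta=1$. For $k\le a$ we have $\varphi(k)\ge2^{k-a}\varphi(a)$. For $k\ge a$ we have $f(k)\ge(k/a)\varphi(a)$, and also $d\ge(d2^{-a}\vee1)\varphi(a)$ because $f(a)\le2^a$. So Theorem 1(ii) applies. By symmetry, the Fisher information at $0$ is a multiple of the identity, with trace $\sup_kJ_0(k)\asymp d$. In the model of Section 4.3, it changes by at most a factor of two on $\Theta$. ∎

Admissibility is preserved by scaling and by taking maxima, so less regular behavior also occurs. For example, $\varphi(k)=(k\wedge d)\vee\big((2^{k-1}\wedge d)/\sqrt d\big)$ is admissible. For large $d$, the corresponding risk improves linearly, then exponentially, then only by a constant between $\log_2d$ and $\sqrt d$ bits, and then linearly again. On the other hand, taking $a=1$ in Theorem 1(i) shows that every symmetric score has
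$$J_S(k)\gtrsim(k\wedge d)\,J_S(1).$$

Next we turn to exponential families.

**Corollary 2 (Log-concave exponential families).** *Let $p_\theta(x)\propto e^{\langle\theta,x\rangle}\rho(x)$, where $\rho$ is a log-concave density on $\mathbb R^d$. Let $\Theta$ be a cube of side $2r$ in the interior of the natural parameter space, and suppose that $\lambda_{\max}(\operatorname{Cov}_\theta X)\le I_0$ on $\Theta$. If $n\ge d/(r^2I_0\psi(k,d))$, then*
$$R^\star(n,k,\Theta,\Pi_{\mathsf{BB}})\gtrsim\frac{d^2}{nI_0\,\psi(k,d)} .$$

This follows from Theorem 2, because the score is $X-\mathbb E_\theta X$. It covers, for instance, the exponential tilts of the uniform distribution on any convex body. When the Fisher information is the identity, keeping a fraction $\varepsilon$ of its trace requires $k\gtrsim\varepsilon d/\log(e/\varepsilon)$ bits. The sub-exponential bound of [BHO20] gives only $k\gtrsim\sqrt{\varepsilon d}$.

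A simple example shows that $\psi$ is the right function.

**Proposition 2.** *Let $X$ have independent exponential coordinates with rates $\theta_1,\dots,\theta_d$, and let $\Theta=[1,1+1/\log(ed)]^d$. For all $k\in\mathbb N$ and $n\ge d\log^2(ed)$, both classes of protocols have $R^\star\asymp d^2/(n\psi(k,d))$.*

## 3 From Protocols to Profiles

The following is the Fisher information argument of [BHO20], stated in terms of the profile.

**Lemma 1.** *Under Assumption 1, if $\Theta$ is a cube of side $2r$, then*
$$R^\star(n,k,\Theta,\Pi_{\mathsf{BB}})\ge\frac{d^2}{n\sup_{\theta\in\Theta}J_\theta(k)+\pi^2d/r^2}.$$

*Proof.* We bound a Bayes risk, so we may fix all random coins. Let $Y$ be the transcript and $S_i=S_\theta(X_i)$. The score of $Y$ is $\sum_i\mathbb E[S_i\mid Y]$.

Each event $\{Y=y\}$ is a product set [HOW18, Section 3.1], so the samples are conditionally independent given $Y$. For $i\ne j$, this gives
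$$\mathbb E\big\langle\mathbb E[S_i\mid Y],\mathbb E[S_j\mid Y]\big\rangle=\mathbb E\langle S_i,S_j\rangle=0 .$$
Once the other samples $X_{-i}$ are fixed, $Y$ is determined by the bits of sensor $i$, and so takes at most $2^k$ values. The trace of the Fisher information of $Y$ is therefore
$$\sum_i\mathbb E\|\mathbb E[S_i\mid Y]\|^2\le\sum_i\mathbb E\|\mathbb E[S_i\mid Y,X_{-i}]\|^2\le nJ_\theta(k).$$
Apply the van Trees inequality [GL95] with the product squared-cosine prior on $\Theta$, whose Fisher information has trace $\pi^2d/r^2$. ∎

We also need two ways of making new quantizers from old ones.

*Discarding cells.* For an event $A$, let $v(A)=\|\mathbb E[S\mathbf 1_A]\|^2/\mathbb P(A)$, with $v(A)=0$ for null events. Then $\mathbb E\|\mathbb E[S\mid Y]\|^2=\sum_yv(\{Y=y\})$. Given disjoint events $A_1,\dots,A_N$, we can keep the best $2^k-1$ and merge everything else into one cell. Hence
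$$J_S(k)\ge\Big(\frac{2^k-1}N\wedge1\Big)\sum_{i=1}^Nv(A_i). \tag{2}$$
This is the Fisher information counterpart of the simulation schemes in [HMOW18, ACT20].

*Rotating a quantizer.* Let $S$ be symmetric. Fix a channel $S\mapsto Y$ with centroids $m(y)=\mathbb E[S\mid Y=y]$ and value $J'=\mathbb E\|m(Y)\|^2$. Draw $U$ from the Haar measure of the symmetry group, apply the channel to $U^{-1}S$, and call the output $Y_U$. Then $M\triangleq Um(Y_U)$ equals $\mathbb E[S\mid U,Y_U]$. A symmetric matrix that commutes with an irreducible group is scalar, so
$$\mathbb EM=0,\qquad\mathbb E[MS^\top]=\mathbb E[MM^\top]=\frac{J'}d\,\mathrm{Id}. \tag{3}$$

## 4 Classification of Profiles

### 4.1 Proof of Theorem 1(i)

The profile is positive, nondecreasing, and bounded by $\mathbb E\|S\|^2$. For $k\le a$, inequality (2) gives $J_S(k)\ge2^{k-a-1}J_S(a)$.

Let $k\ge a$, and put $t=1\vee\lfloor(k/a)\wedge(d/2^a)\rfloor$. Then $t\ge g_a(k)/2$ and $ta\le k$. Fix an $a$-bit channel of value $J'$, and apply $t$ independently rotated copies of it to the same vector $S$. For fixed rotations $U_1,\dots,U_t$, the output $Y=(Y_1,\dots,Y_t)$ has at most $k$ bits.

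The messages may be strongly dependent, but their centroids span small subspaces. Let $V_i$ be the span of the rotated centroids of the first $i-1$ copies, so that $\dim V_i\le(i-1)2^a$. Let $Q_i$ be the orthogonal projection onto $V_{i+1}\cap V_i^\perp$. These projections have orthogonal ranges. For fixed rotations, Jensen's inequality gives
$$\mathbb E\|\mathbb E[S\mid Y]\|^2\ge\sum_{i=1}^t\mathbb E\|Q_i\mathbb E[S\mid Y]\|^2\ge\sum_{i=1}^t\mathbb E\|Q_i\mathbb E[S\mid Y_i]\|^2 .$$
The vector $\mathbb E[S\mid Y_i]$ lies in $V_{i+1}$, so $Q_i$ acts on it as the projection onto $V_i^\perp$. That subspace does not depend on $U_i$. Averaging over the rotations and using (3), we obtain
$$J_S(k)\ge J'\sum_{i=1}^t\Big(1-\frac{(i-1)2^a}d\Big)\ge\frac t2J'.$$
Letting $J'\to J_S(a)$ proves (1) with $\eta=1/4$. ∎

### 4.2 Constructing a score with a given profile

Each function $g_a$ is itself a profile, up to constants.

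**Lemma 2.** *For all $a,d\in\mathbb N$ there is a finitely supported random vector $S^{(a)}\in\mathbb R^d$, invariant under signed permutations, with $J_{S^{(a)}}(k)\asymp g_a(k)$ for all $k$.*

For $2^a\le d$, the vector has independent sparse coordinates. For $2^a>d$, it has at most one nonzero coordinate, whose variance is spread over many scales. The proof is in Appendix B.1.

Let $\varphi$ be $\eta$-admissible, and choose $a_0$ with $\varphi(a_0)\ge\frac12\sup\varphi$. Put $h_a=\varphi(a)g_a$. Since $g_k(k)=1$, and $g_{a_0}(k)\ge1$ for $k\ge a_0$,
$$\tfrac12\varphi(k)\le\max_{a\le a_0}h_a(k)\le\varphi(k)/\eta .$$
Mixing the vectors $S^{(a)}$ can add their profiles. We therefore pass to a subfamily whose sum is comparable to its maximum.

Using $2^{k-a}\le k/a$ for $k\le a$, we have
$$h_a(k)=\begin{cases}\min\big\{\frac{\varphi(a)}{2^a}(2^k\wedge d),\ \frac{\varphi(a)}ak\big\},&2^a\le d,\\[3pt]\min\big\{\frac{\varphi(a)}{2^a}2^k,\ \varphi(a)\big\},&2^a>d.\end{cases}$$
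Within each of the two ranges, $h_a(k)=\min\{\alpha_au(k),\beta_aw(k)\}$ for functions $u,w$ that do not depend on $a$. Round $\alpha_a$ and $\beta_a$ down to integer powers of two. In each range, keep one index for each rounded pair that is maximal in the coordinatewise order. This decreases the maximum of the $h_a$ by at most a factor of two.

The retained pairs in one range have distinct first coordinates and distinct second coordinates. Fix $k$. The rounded terms whose minimum is attained by the first entry form part of a geometric sequence with ratio two, and so do the remaining terms. Their total is at most four times their maximum. Thus the set $\mathcal A$ of all retained indices satisfies
$$\max_{a\in\mathcal A}h_a(k)\asymp\sum_{a\in\mathcal A}h_a(k)\asymp_\eta\varphi(k). \tag{4}$$

Now draw $a$ uniformly from $\mathcal A$, and set $S=\sqrt{|\mathcal A|\varphi(a)}\,S^{(a)}$. This vector is symmetric and finitely supported, and
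$$\tfrac12\max_{a\in\mathcal A}\varphi(a)J_{S^{(a)}}(k)\le J_S(k)\le\sum_{a\in\mathcal A}\varphi(a)J_{S^{(a)}}(k).$$
The upper bound follows by conditioning on $a$ as well as on $Y$. The lower bound is (2), applied to $2^k$ cells inside one component of the mixture. By Lemma 2 and (4), $J_S\asymp_\eta\varphi$.

### 4.3 Proof of Theorem 1(ii)

Let $P_0$ be the law of this $S$. Choose $r$ so that $|\langle\theta,x\rangle|\le1/4$ for all $\theta\in[-r,r]^d$ and all $x$ in the support. Define
$$P_\theta(dx)=(1+\langle\theta,x\rangle)\,P_0(dx).$$
The score at $0$ is $x$. For every event $A$, we have $\nabla_\theta P_\theta(A)=\mathbb E_0[X\mathbf 1_A]$ and $P_\theta(A)\ge P_0(A)/2$. Hence $J_\theta(k)\le2J_S(k)$, and Lemma 1 gives the lower bound.

For the upper bound, take a $k$-bit channel of value $J'\ge J_S(k)/2$. Each sensor uses an independent, publicly rotated copy, from which the center computes the vector $M_i$ of (3). Put
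$$\widehat\theta=\frac d{nJ'}\sum_{i=1}^nM_i. \tag{5}$$
By (3) and the linearity of the model, $\mathbb E_\theta M_i=(J'/d)\theta$ and $\mathbb E_\theta\|M_i\|^2\le\frac54J'$. So $\widehat\theta$ is unbiased, with risk at most $5d^2/(4nJ')$. The estimator $0$ has risk at most $dr^2$. ∎

## 5 Lower Bound via an Averaged Geometric Inequality

Question 1 of [HOW18] asks how far conditioning on one event of given probability can move the mean of a random vector. For a log-concave vector, a single cell can move the mean much further than all cells of a partition can simultaneously. The next inequality quantifies this.

**Lemma 3 (Averaged geometric inequality).** *Let $X$ be a centered log-concave random vector whose covariance has nonzero eigenvalues $\lambda_1,\lambda_2,\dots$. For every random variable $Y$ and every $\tau>0$,*
$$\mathbb E\|\mathbb E[X\mid Y]\|^2\le C\tau\,I(X;Y)+e\sum_i\lambda_ie^{-\tau/\lambda_i},$$
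*where $C$ is an absolute constant.*

### 5.1 Proof of Theorem 2

For $k\ge d$, use $J_\theta(k)\le\operatorname{Tr}I_\theta\le dI_0$.

For $k<d$, apply Lemma 3 to the score, with $I(S_\theta;Y)\le k\log2$ and $\tau=I_0\log(ed/k)$. The function $\lambda\mapsto\lambda e^{-\tau/\lambda}$ is increasing, so the second term is at most $kI_0$. Thus $J_\theta(k)\lesssim I_0k\log(ed/k)$.

A centered log-concave random variable has $\psi_1$ norm at most a constant times its standard deviation. By [BHO20, Theorem 2], a score whose one-dimensional marginals have $\psi_1$ norm at most $\sigma$ satisfies $J_\theta(k)\le4\sigma^2k^2$. So we also have $J_\theta(k)\lesssim I_0k^2$. Lemma 1 completes the proof. ∎

### 5.2 Proof of Lemma 3

We first make two reductions.

*We may assume that $X$ is bounded.* Conditioning on $B_R=\{\|X\|\le R\}$ preserves log-concavity, and the mutual information under the conditioned law is at most $I(X;Y)/\mathbb P(B_R)$. As $R\to\infty$, the mean and covariance converge. So does $2\mathbb E\langle m(Y),X-\mathbb EX\rangle-\mathbb E\|m(Y)\|^2$ for each bounded function $m$. The left side of the lemma is the supremum of this expression over $m$, so the inequality passes to the limit.

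*We may assume that $\lambda_i\le\tau$ for all $i$.* An eigendirection with $\lambda_i>\tau$ contributes at most $\lambda_i\le e\lambda_ie^{-\tau/\lambda_i}$ to the left side. The projection of $X$ onto the remaining eigendirections is log-concave, and has no larger mutual information with $Y$.

We work in the span of the support and use the following standard properties of stochastic localization [Eld13, LV17, KL22]. There are a Brownian motion $(W_t)$ and an adapted family of log-concave probability measures $(\mu_t)$ with the same support as $X$, where $\mu_0$ is the law of $X$. Their covariance matrices $A_t$ satisfy
$$0\prec A_t\preceq\frac1t\mathrm{Id},\qquad dA_t=\sum_\ell H_{\ell,t}\,dW_{\ell,t}-A_t^2\,dt,\qquad X\overset{d}{=}\int_0^\infty A_t\,dW_t. \tag{6}$$
Here $(H_{\ell,t})_{ij}$ is the $(i,j,\ell)$ entry of the centered third-moment tensor of $\mu_t$.

Let $\lambda_i(t)$ be the eigenvalues of $A_t$, and define
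$$D(L)\triangleq\int_0^\infty\mathbb E\sum_i\lambda_i(t)^3\,\mathbf 1\{\lambda_i(t)>L\}\,dt .$$
The key estimate is the following, proved in Appendix B.2.

**Lemma 4.** *Let $X$ be bounded and log-concave, and let $K=4000$. For every $L\ge K\max_i\lambda_i$,*
$$D(L)\le2e^{72}\sum_i\lambda_i^2\,e^{-L/(48\lambda_i)} .$$

Take $L=K\tau$. Realize $X$ as the integral in (6), and draw $Y$ from its conditional law given $X$, using fresh randomness. Truncating the eigenvalues of $A_t$ at $L$ splits $X$ as
$$X=G+Z,\qquad G=\int_0^\infty(A_t\wedge L)\,dW_t,\qquad Z=\int_0^\infty(A_t-L)_+\,dW_t .$$

The quadratic variation of $\langle u,G\rangle$ is at most $\|u\|^2\int_0^\infty(L\wedge t^{-1})^2dt=2L\|u\|^2$. Hence $\mathbb Ee^{\langle u,G\rangle}\le e^{L\|u\|^2}$. Lemma 5 and data processing give
$$\mathbb E\|\mathbb E[G\mid Y]\|^2\le4L\,I(G;Y)\le4L\,I(X;Y).$$

For the remainder, the Itô isometry and Lemma 4 give
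$$\mathbb E\|Z\|^2=\int_0^\infty\mathbb E\operatorname{Tr}(A_t-L)_+^2\,dt\le\frac{D(L)}L\le\frac{2e^{72}}K\sum_i\lambda_ie^{-83\tau/\lambda_i}\le\sum_i\lambda_ie^{-\tau/\lambda_i},$$
where we used $\lambda_i\le\tau$. Therefore
$$\mathbb E\|\mathbb E[X\mid Y]\|^2\le8K\tau\,I(X;Y)+2\sum_i\lambda_ie^{-\tau/\lambda_i}.\qquad∎$$

## 6 Discussions

### 6.1 Sharpness for every covariance

Lemma 3 is sharp up to a constant for every spectrum and every $\tau$. Let $X_i=\sqrt{\lambda_i}(E_i-1)$, where the $E_i$ are independent standard exponential variables. Put $t_i=1+\tau/\lambda_i$ and $Y_i=\mathbf 1\{E_i>t_i\}$. The entropy of $Y_i$ is at most $(1+t_i)e^{-t_i}\le2t_ie^{-t_i}$. Hence
$$\mathbb E\|\mathbb E[X\mid Y]\|^2\ge\sum_i\lambda_it_i^2e^{-t_i}=\sum_i(\tau+\lambda_i)t_ie^{-t_i}\ge\frac\tau2I(X;Y)+\frac1e\sum_i\lambda_ie^{-\tau/\lambda_i}.$$
In this sense, independent exponential coordinates are the easiest to compress among all log-concave vectors with a given covariance.

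### 6.2 Comparison with bounds from tails

For standard exponential coordinates, conditioning on an event of probability $2^{-k}$ can move the mean by $k\log2$. Bounding each cell by the worst event of the same probability therefore cannot give less than order $k^2$.

Nor can any other argument that uses only sub-exponential tails. Consider the Ising model $p_\theta(x)\propto\exp(\sum_{i<j}\theta_{ij}x_ix_j)$ on $\{\pm1\}^p$, with $d=\binom p2$. Its score at $0$ is $(x_ix_j)_{i<j}$. This vector has identity covariance, and by hypercontractivity it has bounded $\psi_1$ norm in every direction. Sending $k\le p$ spins reveals $\binom k2$ coordinates of the score, so $J_0(k)\ge\binom k2$.

At $k=p\asymp\sqrt d$, the Ising profile equals $d$, while every log-concave score with identity covariance has profile $O(\sqrt d\log d)$. So log-concavity in Theorem 2 cannot be replaced by the tail bound it implies.

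Theorem 2 and Proposition 2 identify the largest log-concave profile. We have not determined which smaller profiles occur within that class.

## Appendix A: Auxiliary Lemmas

The first lemma is standard; see [BO21] for its use with scores.

**Lemma 5.** *If $\mathbb Ee^{\langle u,G\rangle}\le e^{L\|u\|^2}$ for all $u$, then $\mathbb E\|\mathbb E[G\mid Y]\|^2\le4L\,I(G;Y)$.*

*Proof.* Let $m=\mathbb E[G\mid Y=y]$. The Donsker–Varadhan inequality gives $\langle u,m\rangle-L\|u\|^2\le D_{\mathsf{KL}}(P_{G\mid Y=y}\|P_G)$. Take $u=m/(2L)$ and average over $y$. ∎

**Lemma 6** ([Let26, Theorem 1.2 and the proof of Theorem 1.1]). *If $X$ is centered and log-concave with identity covariance, then for every unit vector $u$,*
$$\big\|\mathbb E[\langle u,X\rangle XX^\top]\big\|_{\mathrm{HS}}^2\le8 ,$$
*where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm.*

## Appendix B: Proof of Main Lemmas

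### B.1 Proof of Lemma 2

**The case $2^a\le d$.** Let $S$ have independent coordinates, each equal to $+1$ or $-1$ with probability $2^{-a-1}$ apiece, and to $0$ otherwise. Its covariance is $2^{-a}\mathrm{Id}$. By Cauchy–Schwarz, $v(A)\le2^{-a}$ for every event $A$. Together with $\mathbb E\|S\|^2=d2^{-a}$, this gives $J_S(k)\le2^{-a}(2^k\wedge d)$.

Next,
$$\mathbb Ee^{zS_1}=1+2^{-a}(\cosh z-1)\le e^{3z^2/a}.$$
For $|z|\le\frac a2\log2$, this follows from $\cosh z-1\le z^2e^{|z|}/2$. For larger $|z|$, it follows from $\mathbb Ee^{zS_1}\le e^{|z|}$. Lemma 5 now gives $J_S(k)\le12k/a$. Hence $J_S\lesssim g_a$.

For the reverse bound, inspect the first $2^a-1$ coordinates. Report the first one that equals $+1$, or report that there is none. This takes $a$ bits. An index is reported with probability at least $1-e^{-1/4}$, and the conditional mean of that coordinate is then $1$. So $J_S(a)\ge1/5$. Theorem 1(i) gives $J_S(k)\ge g_a(k)/20$.

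**The case $2^a>d$.** Here $g_a(k)=2^{k-a}\wedge1$. Put $N=\lceil2^a/d\rceil$, so that $2^a\le Nd\le2^{a+1}$. For each $j\in[d]$, each $\ell\in[N]$ and each sign, let
$$S=\pm\frac{2^\ell}{\sqrt N}\,e_j\quad\text{with probability}\quad\frac{4^{-\ell}}{2d},$$
and let $S=0$ otherwise. Each of the $2Nd$ nonzero values defines an event with $v=1/(2Nd)$. By (2), $J_S(k)\gtrsim2^{k-a}\wedge1$.

For an arbitrary event $A$, let $q_j=\mathbb P(A\cap\{S_j\ne0\})$. Summing two geometric series gives
$$|\mathbb E[S_j\mathbf 1_A]|\le\frac1{\sqrt N}\sum_\ell\min\Big\{2^\ell q_j,\frac{2^{-\ell}}d\Big\}\le4\sqrt{\frac{q_j}{Nd}} .$$
Since $\sum_jq_j\le\mathbb P(A)$, we get $v(A)\le16/(Nd)$. Therefore $J_S(k)\le16\cdot2^{k-a}$. Finally, $J_S(k)\le\mathbb E\|S\|^2=1$. ∎

### B.2 Proof of Lemma 4

**Step 1: the drift of a spectral function.** For $\beta>0$, let $f_\beta(\lambda)=\lambda^2e^{-\beta/\lambda}$. This function is increasing. With $y=\beta/\lambda$,
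$$f_\beta''(\lambda)=(2+2y+y^2)e^{-y}.$$
The right side is positive and decreasing in $y$, so $f_\beta''$ is positive and increasing in $\lambda$. Using $2y\le1+y^2$, we also have
$$\lambda^3f_\beta''(\lambda)\le\Big(3\lambda+\frac{2\beta^2}\lambda\Big)f_\beta(\lambda),\qquad\partial_\beta f_\beta(\lambda)=-\frac{f_\beta(\lambda)}\lambda . \tag{7}$$

Fix $t$ and write $\nu_i=\lambda_i(t)$. Let $\xi_{ij\ell}$ be the centered third moments of $\mu_t$ in an eigenbasis of $A_t$. By (6), Itô's formula and the formula for the Hessian of a trace function, the drift of $\operatorname{Tr}f_\beta(A_t)$ is
$$\frac12\sum_{i,j,\ell}\xi_{ij\ell}^2\,\frac{f_\beta'(\nu_i)-f_\beta'(\nu_j)}{\nu_i-\nu_j}-\sum_i\nu_i^2f_\beta'(\nu_i).$$
The quotient is read as $f_\beta''(\nu_i)$ when $\nu_i=\nu_j$. We discard the last sum, which is nonnegative. The quotient is at most $f_\beta''(\nu_i\vee\nu_j\vee\nu_\ell)$. Since $\xi$ is a symmetric tensor, the drift is at most
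$$\frac32\sum_if_\beta''(\nu_i)\sum_{j,\ell:\ \nu_j,\nu_\ell\le\nu_i}\xi_{ij\ell}^2 .$$

Apply Lemma 6 to the affine image of $\mu_t$ with mean zero and identity covariance. It gives $\sum_{j,\ell}\xi_{ij\ell}^2/(\nu_i\nu_j\nu_\ell)\le8$ for each $i$. The inner sum above is therefore at most $8\nu_i^3$. By (7), the drift is at most
$$\sum_i\Big(36\nu_i+\frac{24\beta^2}{\nu_i}\Big)f_\beta(\nu_i). \tag{8}$$

**Step 2: a time-dependent test function.** Fix $s>0$. For $0\le t\le1/s$, put
$$\beta(t)=\frac1{24(2/s-t)},\qquad F(t)=\mathbb E\operatorname{Tr}f_{\beta(t)}(A_t).$$
Then $\beta(0)=s/48$, $\beta(1/s)=s/24$ and $\beta'=24\beta^2$. By (7), the change in $\beta$ cancels the second term of (8). The local martingale term is a martingale, because the support is bounded.

For the first term of (8), use
$$\lambda f_\beta(\lambda)\le2sf_\beta(\lambda)+\lambda^3\mathbf 1\{\lambda>2s\}.$$
This gives
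$$F(t)\le E(s)+36D(2s)+72s\int_0^tF(t')\,dt',\qquad E(s)\triangleq\sum_i\lambda_i^2e^{-s/(48\lambda_i)} .$$
By Grönwall's inequality,
$$F(1/s)\le e^{72}\big(E(s)+36D(2s)\big). \tag{9}$$

**Step 3: a recursion for $D$.** At time $1/s$, all eigenvalues are at most $s$, by (6). In particular, only times $t<1/L$ contribute to $D(L)$. For $L<\lambda\le s$, we have
$$\lambda^3\le s\,e^{s/(24L)}f_{s/24}(\lambda).$$
Substituting $t=1/s$ in the definition of $D$ and using (9), we obtain
$$D(L)\le e^{72}\int_L^\infty e^{s/(24L)}\big(E(s)+36D(2s)\big)\frac{ds}s. \tag{10}$$

**Step 4: closing the recursion.** Let $\lambda_*=\max_i\lambda_i$ and
$$\Gamma=\sup_{L\ge K\lambda_*}\frac{D(L)}{E(L)} .$$
The matrices $A_t$ are uniformly bounded, because the support is bounded. Hence $D$ is bounded on $[K\lambda_*,\infty)$ and vanishes for large $L$, so $\Gamma<\infty$.

For $s\ge L\ge K\lambda_*$, comparing term by term gives
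$$E(s)\le e^{-K(s/L-1)/48}E(L),\qquad D(2s)\le\Gamma E(2s)\le\Gamma e^{-K/48}E(s).$$
Insert these bounds in (10), and note that $\int_1^\infty e^{z/24-K(z-1)/48}\,dz\le1$. We get
$$\Gamma\le e^{72}+36e^{72-K/48}\,\Gamma\le e^{72}+\frac\Gamma2 .$$
Therefore $\Gamma\le2e^{72}$. ∎

## Appendix C: Proof of Propositions

### C.1 Proof of Proposition 1

Translate so that $\theta_0=0$.

*Upper bound.* Apply the estimator (5), with each sensor quantizing $S_0(X_i)$. The vectors $M_i$ are bounded. Assumption 1 implies that $\theta\mapsto p_\theta$ is differentiable in $L^1$. By (3), as $\theta\to0$,
$$\mathbb E_\theta M_i=\frac{J'}d\theta+o(\|\theta\|),\qquad\mathbb E_\theta\|M_i\|^2=J'+o(1).$$
Uniformly on $\Theta_n$, the squared bias is $o(1/n)$ and the total variance is at most $(1+o(1))d^2/(nJ')$. Let $J'\to J_0(k)$.

*Lower bound.* By Lemma 1, it suffices to show that $\limsup_{\theta\to0}J_\theta(k)\le4J_0(k)$. Put
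$$B=\{p_\theta\ge p_0/2>0\},\qquad T=S_0\,\frac{p_0}{p_\theta}\,\mathbf 1_B .$$
As $\theta\to0$, both $T\sqrt{p_\theta}$ and $S_\theta\sqrt{p_\theta}$ converge to $S_0\sqrt{p_0}$ in $L^2$. The first converges by dominated convergence, and the second by Assumption 1. Hence $\mathbb E_\theta\|S_\theta-T\|^2\to0$.

For every $k$-bit channel,
$$\mathbb E_\theta\|\mathbb E_\theta[T\mid Y]\|^2=\sum_y\frac{\|\mathbb E_0[S_0\mathbf 1_{B\cap\{Y=y\}}]\|^2}{P_\theta(Y=y)}\le2\sum_yv(B\cap\{Y=y\})\le4J_0(k).$$
Here $v$ is computed for $S_0$ under $P_0$, and the last step is (2). The triangle inequality in $L^2(P_\theta)$ completes the proof. ∎

### C.2 Proof of Proposition 2

The score $(1/\theta_j-X_j)_j$ is log-concave, and we may take $I_0=1$. Theorem 2 gives the lower bound.

For the upper bound we may assume $k\le d$. Put
$$a=1\vee\lfloor k\wedge\log_2(d/k)\rfloor,\qquad b=2^a-1,\qquad q=\lfloor k/a\rfloor .$$
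Then $ka\asymp\psi(k,d)$ and $qb\le d$. Sensor $i$ takes the $qb$ cyclically consecutive coordinates starting at $i\bmod d$, and divides them into $q$ blocks of length $b$. For each block, it reports the first coordinate that exceeds $a\log2$, or reports that there is none. This uses at most $k$ bits.

Coordinate $j$ exceeds the threshold with probability $\pi_j=2^{-a\theta_j}\in[2^{-a}/e,\,2^{-a}]$. Say that a sensor *reaches* $j$ if $j$ lies in one of its blocks and no earlier coordinate of that block exceeds the threshold. The center can tell which sensors reach $j$, and whether their $j$th coordinates exceed the threshold. Reaching $j$ is independent of the $j$th coordinate.

At least $\lfloor n/d\rfloor qb$ sensors inspect $j$, and each reaches it independently with probability at least $1/e$. The number $N_j$ of sensors that reach $j$ thus satisfies $\mathbb E[1/(N_j+1)]\lesssim d/(nqb)$.

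Let $\widehat\pi_j$ be the fraction of these sensors whose $j$th coordinate exceeds the threshold, projected onto $[2^{-a}/e,2^{-a}]$. If $N_j=0$, take any point of this interval. Then
$$\mathbb E[(\widehat\pi_j-\pi_j)^2\mid N_j]\lesssim\frac{2^{-a}}{N_j+1}.$$
Set $\widehat\theta_j=-a^{-1}\log_2\widehat\pi_j$. This map is $O(2^a/a)$-Lipschitz on the interval, so
$$\mathbb E(\widehat\theta_j-\theta_j)^2\lesssim\frac{2^a}{a^2}\cdot\frac d{nqb}\lesssim\frac d{nka}.$$
Summing over $j$ completes the proof. ∎

## References

[ACST20] J. Acharya, C. L. Canonne, Z. Sun and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.

[ACT20] J. Acharya, C. L. Canonne and H. Tyagi. Inference under information constraints II: Communication constraints and shared randomness. *IEEE Trans. Inform. Theory*, 2020.

[BHO20] L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.*, 2020. arXiv:1902.02890.

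[BKL26] P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[BO21] L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. *ISIT*, 2021.

[CK26] Y. Chen and B. Klartag. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

[EL14] R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

[Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[GL95] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[GMN14] A. Garg, T. Ma and H. Nguyen. On communication cost of distributed statistical estimation and dimensionality. *NeurIPS*, 2014.

[Gua24] Q. Guan. A note on Bourgain's slicing problem. arXiv:2412.09075.

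[HMOW18] Y. Han, P. Mukherjee, A. Özgür and T. Weissman. Distributed statistical estimation of high-dimensional and nonparametric distributions. *ISIT*, 2018.

[HOW18] Y. Han, A. Özgür and T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. arXiv:1802.08417.

[KL22] B. Klartag and J. Lehec. Bourgain's slicing problem and KLS isoperimetry up to polylog. *Geom. Funct. Anal.*, 2022.

[KL25] B. Klartag and J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495.

[Let26] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

[LV17] Y. T. Lee and S. Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture: an improved lower bound for expansion. *FOCS*, 2017.

[PP26] G. Paouris and R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.

[ZDJW13] Y. Zhang, J. Duchi, M. I. Jordan and M. J. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.
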